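\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathbb U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sU}{\mathscr U}
\newcommand{\one}{\mathbf 1}
\newcommand{\pr}[2]{\big(#1\,\big|\,#2\big)}
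\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ha}{\textup{(H1)}$_p$}
\newcommand{\Hb}{\textup{(H2)}$_p$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Ergodicity and turnpike properties of linear-convex mean field control problems with costs of polynomial growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean field control problems with a linear state equation, whose diffusion may be controlled and degenerate, and with a non-quadratic cost depending on the joint law of the state and the control. The cost is differentiable and strongly displacement convex, and its gradient obeys two-sided monotonicity bounds that correspond to growth of order $p\ge2$ in both variables. Under an $L^p$-stabilizability condition, we solve the ergodic problem, prove an exponential turnpike estimate in $L^p$ for the state at every time and for the control at almost every time, and expand the value function up to an exponentially small error. Closed convex control constraints are allowed if the unconstrained control directions suffice for stabilization. Without constraints, and with random initial states admitted, the stabilizability condition is also necessary. The turnpike theorem of Bayraktar and Jian is the case of $p=2$, a quadratic cost and no constraint.
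\end{abstract}

\section{Introduction}

\subsection{Finite-horizon mean field control problem}

Fix $p\ge2$ and put $p'=p/(p-1)$. A \emph{basis} is a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\PP)$ under the usual conditions, together with a $d$-dimensional $\{\cF_t\}$-Brownian motion $W$. On a given basis, the state equation is
\begin{equation}\label{eq:state}
\begin{cases}
dX(t)=\{AX(t)+\bar A\E[X(t)]+Bu(t)+\bar B\E[u(t)]+b\}dt\\[2pt]
\hspace{0.7in}+\{CX(t)+\bar C\E[X(t)]+Du(t)+\bar D\E[u(t)]+\sigma\}dW(t),\\[2pt]
X(0)=\xi\in L^p(\cF_0;\R^n).
\end{cases}
\end{equation}
Here $A,\bar A\in\R^{n\times n}$, $B,\bar B\in\R^{n\times m}$, $b\in\R^n$, $\sigma\in\R^{n\times d}$, and $C,\bar C:\R^n\to\R^{n\times d}$ and $D,\bar D:\R^m\to\R^{n\times d}$ are linear maps.

Let $\UU\subset\R^m$ be nonempty, closed and convex. We write $\sU[0,T]$ for the set of progressively measurable $\UU$-valued processes with $\E\int_0^T|u|^pdt<\infty$, and $\sU_{loc}$ for the processes on $[0,\infty)$ that lie in every $\sU[0,T]$. A control and its state form an \emph{admissible pair} $z=(X,u)$. Let $\cP_p(\R^{n+m})$ be the space of probability measures with finite $p$-th moment, with the Wasserstein distance $\cW_p$, and let $\cL(\zeta)$ be the law of $\zeta$. Given $F:\cP_p(\R^{n+m})\to\R$, set
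\[
J_T(\xi;u)=\int_0^TF\big(\cL(X(t),u(t))\big)\,dt .
\]

\medskip
{\bf Problem (MFC)$^T$.} Given $\xi$, find $u_T\in\sU[0,T]$ that attains
\[
V_T(\xi):=\inf_{u\in\sU[0,T]}J_T(\xi;u).
\]

The optimal pair is denoted by $z_T=(X_T,u_T)$, or by $z_T^\xi$ when the initial state matters.

\subsection{Ergodic control problem}

The total cost over $[0,\infty)$ is in general infinite. As in \cite{JJSY,BJ}, one minimizes first its rate of growth and then the part that remains after this growth is subtracted.

\medskip
{\bf Problem (EC).} Given $\xi$, find $\bar u\in\sU_{loc}$ that attains both of the infima
\begin{equation}\label{eq:EC}
c:=\inf_{u\in\sU_{loc}}\limsup_{T\to\infty}\frac1TJ_T(\xi;u),\qquad
U(\xi):=\inf_{u\in\sU_{loc}}\limsup_{T\to\infty}\big(J_T(\xi;u)-cT\big).
\end{equation}

In \cite{BJ}, the competing pairs must have finite fourth moments and convergent laws. We place no condition on their behavior at infinity.

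\subsection{Turnpike properties}

A turnpike theorem says that a long optimal trajectory stays close to a reference trajectory that does not depend on the horizon, except near its two ends. For deterministic exponential estimates see Porretta and Zuazua \cite{PZ}, and for deterministic linear-convex problems see Sun and Yuan \cite{SYu}. The stochastic linear-quadratic (LQ) case was treated by Sun, Wang and Yong \cite{SWY}, and the mean field LQ case by Sun and Yong \cite{SY}. Jian, Jin, Song and Yong \cite{JJSY} identified the turnpike with an ergodic optimal pair.

Our starting point is Theorem 4.2 of Bayraktar and Jian \cite{BJ}. They take $d=1$, $\UU=\R^m$, deterministic initial states, and a cost that is quadratic in $(X,u)$ and $(\E[X],\E[u])$ with positive definite weights. Under mean-square stabilizability, they show that
\begin{equation}\label{eq:BJ}
\E\big[|X_T(t)-\bar X(t)|^2+|u_T(t)-\bar u(t)|^2\big]\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\qquad t\in[0,T],
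\end{equation}
where $(\bar X,\bar u)$ is the ergodic optimal pair from any initial state. Related estimates are known for periodic coefficients \cite{SYZh}, common noise \cite{BJ2}, graphon interactions \cite{BCJ} and exploratory problems with indefinite weights \cite{HLWX}. All of these stochastic results belong to LQ theory, where Riccati equations are available.

Beyond the LQ setting, there are exponential turnpike theorems for deterministic mean field control \cite{BCST}. There are also results for mean field games and control problems in which the control acts on the drift, under monotonicity \cite{CLLP,CM}, weak interaction \cite{CCDE} or local stability \cite{CDB}; see \cite{WY} for particle systems. We know of no such theorem for the general system \eqref{eq:state} with a non-quadratic cost, where stabilizability is the only assumption on the dynamics.

\subsection{Main contributions and organization of this paper}

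We work under two hypotheses, stated in Section \ref{s:finite}. Hypothesis \Ha{} says that the function $\zeta\mapsto F(\cL(\zeta))$ is differentiable and strongly convex, with two-sided monotonicity bounds modeled on $\E[|X|^2+|X|^p+|u|^2+|u|^p]$. For $p=2$ it asks only for strong convexity and a Lipschitz gradient. Hypothesis \Hb{} says that the mean of the state is stabilizable and that its fluctuation is stabilizable in $L^p$, using control directions along which $\UU$ is translation invariant. Neither hypothesis contains a smallness or ellipticity condition. Our results are the following.

\begin{enumerate}
\item Under \Ha{} and \Hb, Problem (EC) has a unique optimal pair (Theorem \ref{t:EC}). The estimate \eqref{eq:BJ} holds with exponent $2$ and with exponent $p$, at every time for the state and at almost every time for the control (Theorem \ref{t:turnpike}).
\item Under \Ha, if $\UU$ is a linear space and random initial states are admitted, the $L^p$ turnpike property is \emph{equivalent} to \Hb{} (Theorem \ref{t:necessity}). It therefore depends on the cost only through $p$. For $p>2$, mean-square stabilizability does not suffice (Example \ref{ex:threshold}).
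\item Under \Ha{} and \Hb, we have $V_T(\xi)=cT+U(\xi)+\kappa+O(e^{-\lambda T})$ with a constant $\kappa$ independent of $\xi$ (Theorem \ref{t:value}).
\end{enumerate}

The first statement contains \cite[Theorem 4.2]{BJ}; see Example \ref{ex:LQ}. We do not treat nonlinear dynamics, or costs with different growth orders in the state and the control, and we do not identify the best rate $\lambda$.

The proof starts from a known idea: the pairing between the difference of two states and the difference of their costates is monotone in time; compare \cite{PZ,CLLP,CM}. Two further obstacles arise here. First, for $p>2$ the curvature of the cost along an optimal pair is an unbounded random weight. We control it by a \emph{conditional} moment bound, obtained by perturbing the optimal pair on a single event and compensating the effect on the mean (Lemma \ref{l:conditional}).

Second, the pairing gives only time integrals of the difference of the controls. When the diffusion is controlled, no regular feedback is at hand to make such a bound pointwise. We prove instead that the distance between two optimal pairs is regular in time (Lemma \ref{l:time}). For this we use a deterministic time change of $W$, a device applied to value functions in \cite{BCQ,BHL}.

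Section \ref{s:finite} solves Problem (MFC)$^T$ and gives bounds that are uniform in $T$. Section \ref{s:comparison} compares two optimal pairs, and Section \ref{s:ergodic} solves Problem (EC). Section \ref{s:turnpike} contains the turnpike theorems, and Section \ref{s:examples} gives examples.

\section{Finite-horizon linear-convex mean field control problem}\label{s:finite}

The symbol $|\cdot|$ denotes Euclidean and Frobenius norms. For random variables, $\|\cdot\|_q$ is the $L^q(\Omega)$ norm, $\|\cdot\|=\|\cdot\|_p$, and $\pr{\zeta}{\eta}=\E\langle\zeta,\eta\rangle$. We write $F(\zeta)$ for $F(\cL(\zeta))$. For a process $h$ and an interval $I$, put
\[
\|h\|_I=\Big(\E\int_I|h|^pdt\Big)^{1/p},\qquad
\|h\|_{I|s}=\Big(\E\Big[\int_I|h|^pdt\,\Big|\,\cF_s\Big]\Big)^{1/p},\qquad I_t=[t,t+1].
\]
Such integrals extend over the part of $I$ on which the process is defined. The \emph{basis shifted by $s$} has filtration $\{\cF_{s+t}\}_{t\ge0}$ and Brownian motion $W^s=W(s+\cdot)-W(s)$. For $\zeta=(X,u)$ let
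\[
\cA\zeta=AX+\bar A\E[X]+Bu+\bar B\E[u],\qquad \cC\zeta=CX+\bar C\E[X]+Du+\bar D\E[u],
\]
and set $\wh A=A+\bar A$, and likewise $\wh B,\wh C,\wh D$. We fix a point $u_0\in\UU$.

The positive constants $K,\lambda$ may change from line to line. They depend on $p$, $F$, $\UU$ and the coefficients, and on $R$ when a bound $R$ is assumed. They never depend on the basis, on times or on horizons.

\subsection{Convexity condition on the cost}

For $z=(x,u)$ and $z'=(x',u')$ in $\R^{n+m}$, define
\[
\Psi(z,z')=(1+|x|+|x'|)^{p-2}|x-x'|^2+(1+|u|+|u'|)^{p-2}|u-u'|^2 .
\]
Note that $|z-z'|^2+|z-z'|^p\le K\Psi(z,z')$.

\medskip
{\bf (H1)$_p$} \emph{For each $\mu\in\cP_p(\R^{n+m})$ there is a Borel map $\partial F(\mu,\cdot)$ such that, on every probability space, $\nabla F(\zeta):=\partial F(\cL(\zeta),\zeta)\in L^{p'}$ is the G\^ateaux derivative of $F$ at $\zeta\in L^p$. There are $\alpha,L>0$ such that $\cM(\zeta,\zeta'):=\pr{\nabla F(\zeta)-\nabla F(\zeta')}{\zeta-\zeta'}$ satisfies, for all $\zeta,\zeta'\in L^p$,}
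\begin{equation}\label{eq:H1}
\alpha\,\E[\Psi(\zeta,\zeta')]\le\cM(\zeta,\zeta')\le L\,\E\big[(1+\|\zeta\|+\|\zeta'\|+|\zeta|+|\zeta'|)^{p-2}|\zeta-\zeta'|^2\big].
\end{equation}

Thus $\partial F$ is the $L$-derivative of $F$. We also use the quantity
\[
Q_\zeta(\eta):=\E\big[(1+\|\zeta\|+|\zeta|)^{p-2}|\eta|^2+|\eta|^p\big]\le K(1+\|\zeta\|+\|\eta\|)^{p-2}\|\eta\|^2 .
\]
Part (ii) of the next lemma passes from bounds in the mean to pointwise bounds, in the spirit of \cite[Chapter 5]{CD}.

\begin{lemma}\label{l:cost}
Let \Ha{} hold. There is $\alpha_0>0$ with the following properties.

{\rm(i)} For $\zeta,\zeta',\eta\in L^p$ and $0<\vartheta\le1$, we have $\cM(\zeta,\zeta')\ge\alpha_0\|\zeta-\zeta'\|^p$ and
\begin{gather}
\alpha_0\|\eta\|^p\le F(\zeta+\eta)-F(\zeta)-\pr{\nabla F(\zeta)}{\eta}\le KQ_\zeta(\eta),\label{eq:taylor}\\
\big|\pr{\nabla F(\zeta)-\nabla F(\zeta')}{\eta}\big|\le\vartheta\cM(\zeta,\zeta')+K\vartheta^{1-p}Q_\zeta(\eta),\label{eq:cross}\\
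\|\nabla F(\zeta)-\nabla F(\zeta')\|_{p'}\le K(1+\|\zeta\|+\|\zeta'\|)^{p-2}\|\zeta-\zeta'\|.\label{eq:lip}
\end{gather}
In particular, $\|\nabla F(\zeta)\|_{p'}\le K(1+\|\zeta\|)^{p-1}$, $F(\zeta)\ge\frac{\alpha_0}2\|\zeta\|^p-K$, and $F$ is Lipschitz on bounded subsets of $\cP_p(\R^{n+m})$.

{\rm(ii)} If $\|\zeta\|\le R$, then almost surely
\begin{equation}\label{eq:as}
|\nabla F(\zeta)|\le K(1+|\zeta|)^{p-1},\qquad\langle\nabla F(\zeta),\zeta\rangle\ge\alpha_0|\zeta|^p-K .
\end{equation}
\end{lemma}

\begin{proof}
(i) The lower bound for $\cM$ is immediate from \eqref{eq:H1}. The middle term of \eqref{eq:taylor} equals $\int_0^1r^{-1}\cM(\zeta+r\eta,\zeta)\,dr$, so \eqref{eq:taylor} follows from \eqref{eq:H1} as well. Combining the upper bound in \eqref{eq:taylor} with $F(\zeta+\eta)\ge F(\zeta')+\pr{\nabla F(\zeta')}{\zeta+\eta-\zeta'}$ gives
\begin{align*}
\pr{\nabla F(\zeta')-\nabla F(\zeta)}{\eta}&\le F(\zeta)-F(\zeta')-\pr{\nabla F(\zeta')}{\zeta-\zeta'}+KQ_\zeta(\eta)\\
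&\le\cM(\zeta,\zeta')+KQ_\zeta(\eta).
\end{align*}
Replacing $\eta$ by $\pm\eta/\vartheta$ proves \eqref{eq:cross}. For \eqref{eq:lip}, take $\vartheta=1$ and the supremum over $\|\eta\|=\|\zeta-\zeta'\|$.

(ii) Let $\mu=\cL(\zeta)$ and $f=\partial F(\mu,\cdot)$, and let $\wt\zeta$ be an independent copy of $\zeta$ on a product space. Take a Borel set $S$ that is invariant under $(z,z')\mapsto(z',z)$, and put
\[
\Gamma=\{(\zeta,\wt\zeta)\in S\},\qquad\zeta'=\one_\Gamma\wt\zeta+\one_{\Gamma^c}\zeta .
\]
By symmetry $\cL(\zeta')=\mu$, so $\nabla F(\zeta)-\nabla F(\zeta')=\one_\Gamma(f(\zeta)-f(\wt\zeta))$. We apply the lower bound in \eqref{eq:H1}. We also apply \eqref{eq:cross} with $\vartheta=1$ and with $\eta$ of length $\one_\Gamma(1+|\zeta|+|\wt\zeta|)$ in the direction of $f(\zeta)-f(\wt\zeta)$. This yields
\begin{align*}
\E\big[\one_\Gamma\langle f(\zeta)-f(\wt\zeta),\zeta-\wt\zeta\rangle\big]&\ge\alpha\E\big[\one_\Gamma\Psi(\zeta,\wt\zeta)\big],\\
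\E\big[\one_\Gamma|f(\zeta)-f(\wt\zeta)|(1+|\zeta|+|\wt\zeta|)\big]&\le K\E\big[\one_\Gamma(1+|\zeta|+|\wt\zeta|)^p\big].
\end{align*}
The integrands are symmetric and $S$ is arbitrary. Hence, for $\mu\otimes\mu$-almost all $(z,z')$,
\[
\langle f(z)-f(z'),z-z'\rangle\ge\alpha\Psi(z,z'),\qquad|f(z)-f(z')|\le K(1+|z|+|z'|)^{p-1}.
\]
Integrate in $z'$ with respect to $\mu$ and use $\|f(\zeta)\|_{p'}\le K$. The second inequality gives the first bound in \eqref{eq:as}. The first inequality then gives $\langle f(z),z\rangle\ge\alpha_1|z-\E[\zeta]|^p-K(1+|z|)^{p-1}$ with $\alpha_1=\alpha_1(\alpha,p)>0$. The second bound follows after decreasing $\alpha_0$.
\end{proof}

\subsection{Homogeneous state equation and stabilizability condition}

We say that $h=(Y,v)$ is a \emph{homogeneous pair with forcing} $g=(\varphi,\psi)$ if $h$ and $g$ are progressively measurable, $p$-integrable on bounded intervals, and
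\begin{equation}\label{eq:forced}
dY=(\cA h+\varphi)dt+(\cC h+\psi)dW .
\end{equation}
If no forcing is mentioned, then $g=0$. For $t-s$ in a bounded range, the Burkholder--Davis--Gundy and Gr\"onwall inequalities give
\begin{equation}\label{eq:sde}
\Big\|\sup_{[s,t]}|Y|\Big\|\le K\big(\|Y(s)\|+\|v\|_{[s,t]}+\|g\|_{[s,t]}\big).
\end{equation}
Averaging over $s\in[t-1,t]$, we also obtain
\begin{equation}\label{eq:sde2}
\|Y(t)\|\le K\big(\|h\|_{[t-1,t]}+\|g\|_{[t-1,t]}\big).
\end{equation}
The \emph{reduced equation} is \eqref{eq:forced} with $\bar A,\bar B,\bar C,\bar D$ replaced by zero. Let
\[
N=\{v\in\R^m:\UU+\R v=\UU\}
\]
be the space of unconstrained directions. If $\UU=\R^m$, then $N=\R^m$.

\medskip
{\bf (H2)$_p$} \emph{{\rm(a)} There is $\bar\Theta\in\R^{m\times n}$ with range in $N$ such that $\wh A+\wh B\bar\Theta$ is Hurwitz.}

\emph{{\rm(b)} For every $x\in\R^n$ there is an $N$-valued process $v$, progressively measurable for the filtration of $W$, such that the solution of}
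\[
dY=(AY+Bv)dt+(CY+Dv)dW,\qquad Y(0)=x,
\]
\emph{satisfies $\E\int_0^\infty(|Y|^p+|v|^p)dt<\infty$.}

\medskip
Part (b) is an open-loop condition and does not ask for a stabilizing feedback matrix. The operators in the next lemma take the place of such a matrix.

\begin{lemma}\label{l:S}
Let \Hb{} hold. There is $\gamma>0$ with the following property. For $s\ge0$, $\eta\in L^p(\cF_s;\R^n)$ and a forcing $g$ on $[s,\infty)$, equation \eqref{eq:forced} has a solution $h=(Y,v)=\cS_s(\eta,g)$, linear in $(\eta,g)$, with $Y(s)=\eta$, $v\in N$ and, for all integers $j\ge0$,
\begin{equation}\label{eq:Scond}
\|h\|_{I_{s+j}|s}\le Ke^{-\gamma j}\big(|\eta|+|\E[\eta]|\big)+K\sum_{i=0}^je^{-\gamma(j-i)}\big(\|g\|_{I_{s+i}|s}+\|g\|_{I_{s+i}}\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:S}
\|h\|_{I_{s+j}}\le Ke^{-\gamma j}\|\eta\|+K\sum_{i=0}^je^{-\gamma(j-i)}\|g\|_{I_{s+i}} .
\end{equation}
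Write $\cS_s\eta=\cS_s(\eta,0)$. There is a matrix process $\Xi_s$, which is a functional of $W^s$, such that $\cS_s\eta=\Xi_s\eta$ whenever $\E[\eta]=0$. The reduced equation has a solution operator $\cS^0_s$ with the same properties.
\end{lemma}

\begin{proof}
\emph{Step 1: the reduced equation.} Apply \Hb(b) to the coordinate vectors. This gives a matrix solution $(\Phi,\Theta)$ of the unforced reduced equation, which is a functional of $W$, with $\Phi(0)$ the identity and with the columns of $\Theta$ in $N$. By \eqref{eq:sde2}, $\|\Phi(t)\|\to0$. Thus there is an integer $\ell\ge1$ such that
\begin{equation}\label{eq:block}
\|\Phi(\ell)\|\le\tfrac12,\qquad\|(\Phi,\Theta)\|_{[0,\ell]}<\infty .
\end{equation}
The rest of this step uses $(\Phi,\Theta)$ only on $[0,\ell]$.

Put $s_l=s+l\ell$. Let $(\Phi_l,\Theta_l)$ be the same functional evaluated at $W^{s_l}$; it is independent of $\cF_{s_l}$. Starting from $Y(s)=\eta$, use the control $v(t)=\Theta_l(t-s_l)Y(s_l)$ on $[s_l,s_{l+1})$. On this interval,
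\[
Y(t)=\Phi_l(t-s_l)Y(s_l)+Y_l(t),
\]
where $Y_l$ is the response to $g$ with zero control and $Y_l(s_l)=0$. The reduced equation is preserved under multiplication by the indicator of an event in $\cF_s$, so \eqref{eq:sde} holds for $Y_l$ conditionally on $\cF_s$.

Let $a_l=\E[|Y(s_l)|^p\,|\,\cF_s]^{1/p}$. Then $a_0=|\eta|$, and independence gives, for $t\in[s_l,s_{l+1}]$,
\[
a_{l+1}\le\tfrac12a_l+K\|g\|_{[s_l,s_{l+1}]|s},\qquad\|h\|_{[s_l,t]|s}\le Ka_l+K\|g\|_{[s_l,t]|s}.
\]
Iteration proves \eqref{eq:Scond} for $\cS_s^0(\eta,g):=h$. For $g=0$, the construction has the form $\Xi_s\eta$. If $\E[\eta]=0$ and $\E[\varphi]=0$, then $\E[h]=0$. Indeed, $\E[Y(s_l)]=0$ implies $\E[v]=0$ on the next block by independence, and hence $\E[Y]=0$ on that block.

\emph{Step 2: the full equation.} Let $\dot y=(\wh A+\wh B\bar\Theta)y+\E[\varphi]$ with $y(s)=\E[\eta]$, and define
\[
\cS_s(\eta,g)=(y,\bar\Theta y)+\cS_s^0\Big(\eta-\E[\eta],\ \big(\varphi-\E[\varphi],\ \psi+(\wh C+\wh D\bar\Theta)y\big)\Big).
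\]
The second term has mean zero, so the sum solves \eqref{eq:forced}. Since $\wh A+\wh B\bar\Theta$ is Hurwitz, $(y,\bar\Theta y)$ obeys \eqref{eq:Scond}. By Step 1 the second term obeys it too, after $\gamma$ is decreased. Taking the $L^p(\Omega)$ norm of \eqref{eq:Scond} gives \eqref{eq:S}.
\end{proof}

\subsection{Solvability of Problem (MFC)$^T$}

\begin{lemma}\label{l:solv}
Let \Ha{} hold.

{\rm(i)} Problem {\rm(MFC)}$^T$ has a unique optimal pair $z_T$. Every homogeneous pair $h=(Y,v)$ with $Y(0)=0$ and $u_T+v\in\UU$ satisfies
\begin{equation}\label{eq:VI}
\int_0^T\pr{\nabla F(z_T)}{h}dt\ge0 .
\end{equation}

{\rm(ii)} On the basis shifted by $s$, the pair $z_T(s+\cdot)$ is optimal for the initial state $X_T(s)$ and the horizon $T-s$.

{\rm(iii)} There is a Borel map $\Upsilon$, depending only on $T$ and $\cL(\xi)$, such that on every basis $z_T(t)=\Upsilon(t,\xi,W)$ holds $dt\otimes d\PP$-almost everywhere. In particular, $V_T(\xi)$ depends on $\xi$ only through its law.
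\end{lemma}

\begin{proof}
The map $u\mapsto(X,u)$ is affine and continuous in $L^p$. By Lemma \ref{l:cost}, $J_T(\xi;\cdot)$ is continuous, strictly convex and coercive on a closed convex subset of a reflexive space. It therefore has a unique minimizer, and \eqref{eq:taylor} gives \eqref{eq:VI}. Part (ii) follows by concatenating controls.

For (iii), let $\{\mathcal G_t\}$ be the augmented filtration generated by $\xi$ and $W$. Since $W^t$ is independent of $\cF_t$, conditioning on this filtration commutes with both integrals in \eqref{eq:state}. Hence $\wh z(t)=\E[z_T(t)\,|\,\mathcal G_t]$ is an admissible pair. As $\nabla F(\wh z(t))$ is $\mathcal G_t$-measurable, \eqref{eq:taylor} gives $F(z_T(t))\ge F(\wh z(t))$. By uniqueness $z_T=\wh z$, so $z_T$ is a nonanticipative functional of $(\xi,W)$. The admissibility and the cost of such a functional depend only on the law of $(\xi,W)$. The same functional is therefore optimal on every basis.
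\end{proof}

From now until Theorem \ref{t:turnpike}, both \Ha{} and \Hb{} are in force. We define the \emph{costate} of $z_T$ at time $t\in[0,T]$ as the linear functional
\[
\Lambda_t(\eta)=\int_t^T\pr{\nabla F(z_T)}{\cS_t\eta}dr,\qquad\eta\in L^p(\cF_t;\R^n).
\]
Then $\Lambda_T=0$. By \eqref{eq:S} and H\"older's inequality,
\begin{equation}\label{eq:Lambda}
|\Lambda_t(\eta)|\le K\|\eta\|\Big(1+\int_t^Te^{-\gamma(r-t)}\|z_T(r)\|^pdr\Big)^{1/p'}.
\end{equation}

Let $h=(Y,v)$ be a homogeneous pair with forcing $g$ on $[s,t]\subset[0,T]$, with $u_T+v\in\UU$. We claim that
\begin{equation}\label{eq:local}
-\int_s^t\pr{\nabla F(z_T)}{h}dr\le\Lambda_t(Y(t))-\Lambda_s(Y(s))-\int_s^T\pr{\nabla F(z_T)}{\cS_s(0,g\one_{[s,t]})}dr .
\end{equation}
To see this, continue $h$ after time $t$ by $\cS_tY(t)$, subtract $\cS_s(Y(s),g\one_{[s,t]})$, and extend the result by zero to $[0,s]$. Since $\UU+N=\UU$, this pair can be used in \eqref{eq:VI}, and we obtain \eqref{eq:local}. Both integrals in \eqref{eq:local} tend to zero as $t\downarrow s$. Thus $t\mapsto\Lambda_t(Y(t))$ is lower semicontinuous from the right, and in particular Borel.

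\subsection{Estimates uniform in the horizon}

The following elementary inequality, of Saint-Venant type, is used three times.

\begin{lemma}\label{l:weight}
On $[a,T]$, let $G,q\ge0$ be integrable and let $\rho$ be bounded and Borel. Suppose that, for some $K_0,\gamma_0>0$ and $\eps\ge0$,
\begin{align}
&\int_s^tG\,dr\le\rho(s)-\rho(t)+\eps(1+t-s)&&\text{for all }a\le s\le t\le T,\label{eq:w1}\\
&|\rho(t)|\le K_0\Big(G(t)+\int_t^Te^{-\gamma_0(r-t)}G(r)\,dr\Big)+q(t)&&\text{for a.e. }t.\label{eq:w2}
\end{align}
Let $0<\lambda\le\gamma_0/2$ satisfy $\lambda K_0(1+2/\gamma_0)\le1/2$. Then, for $t_0\in[a,T]$ and $\theta(t)=e^{-\lambda|t-t_0|}$,
\[
\frac12\int_a^T\theta G\,dt\le\theta(a)|\rho(a)|+\theta(T)|\rho(T)|+\eps\Big(1+\frac2\lambda\Big)+\lambda\int_a^T\theta q\,dt .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:w1} on $[t_0-r,t_0+r]\cap[a,T]$ and integrate against $\lambda e^{-\lambda r}dr$ over $r>0$. This gives
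\[
\int_a^T\theta G\,dt\le\theta(a)\rho(a)-\theta(T)\rho(T)+\eps\Big(1+\frac2\lambda\Big)+\lambda\int_a^T\theta|\rho|\,dt .
\]
Since $\theta(t)\le e^{\lambda|r-t|}\theta(r)$, \eqref{eq:w2} and Fubini's theorem give $\int\theta|\rho|\le K_0(1+2/\gamma_0)\int\theta G+\int\theta q$. The first term is absorbed by the left side.
\end{proof}

\begin{lemma}\label{l:bound}
{\rm(i)} With $K,\lambda$ independent of $\xi$,
\begin{equation}\label{eq:bound}
\|X_T(t)\|^p+\|z_T\|_{I_t}^p\le K\big(1+e^{-\lambda t}\|\xi\|^p\big),\qquad t\in[0,T].
\end{equation}

{\rm(ii)} If $\|\xi\|,\|\xi'\|\le R$, the costate of $z_T^\xi$ satisfies $|\Lambda_t(\eta)|\le K\|\eta\|$ and
\begin{equation}\label{eq:V}
0\le V_T(\xi')-V_T(\xi)-\Lambda_0(\xi'-\xi)\le K\|\xi'-\xi\|^2 .
\end{equation}
In particular, $V_T$ is $\cW_p$-Lipschitz on bounded sets, uniformly in $T$.
\end{lemma}

\begin{proof}
(i) The pair $z^0=(0,u_0)+\cS_0\big(0,(\wh Bu_0+b,\wh Du_0+\sigma)\big)$ is admissible for the initial state $0$, and $\|z^0\|_{I_t}\le K$ for all $t$. Put
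\[
h=(Y,v)=z^0-z_T,\qquad G(t)=\tfrac{\alpha_0}2\|h(t)\|^p,\qquad\rho(t)=-\Lambda_t(Y(t)).
\]
By Lemma \ref{l:cost} and Young's inequality,
\[
-\pr{\nabla F(z_T)}{h}=\cM(z^0,z_T)-\pr{\nabla F(z^0)}{h}\ge G-K(1+\|z^0\|^p).
\]
So \eqref{eq:local} yields \eqref{eq:w1} with $\eps=K$. By \eqref{eq:Lambda},
\[
|\rho(t)|\le K\|Y(t)\|\Big(1+\int_t^Te^{-\gamma(r-t)}G(r)\,dr\Big)^{1/p'},
\]
which yields \eqref{eq:w2} with $q=K$ and $\gamma_0=\gamma$. Moreover, $\rho(T)=0$ and $Y(0)=-\xi$.

Lemma \ref{l:weight} with $t_0=0$ shows that $H=\int_0^Te^{-\lambda r}G\,dr$ satisfies $H\le K+K\|\xi\|(1+H)^{1/p'}$. Hence $H+|\rho(0)|\le K(1+\|\xi\|^p)$. The same lemma with $t_0=t$ now gives the bound for $\|z_T\|_{I_t}$. The bound for $X_T(t)$ follows from \eqref{eq:sde} if $t\le1$ and from \eqref{eq:sde2} if $t\ge1$.

(ii) The bound for $\Lambda_t$ follows from (i) and \eqref{eq:Lambda}. For the lower bound in \eqref{eq:V}, use convexity and then \eqref{eq:local} on $[0,T]$ with $h=z_T^{\xi'}-z_T^\xi$. For the upper bound, let $k=\cS_0(\xi'-\xi)$. The pair $z_T^\xi+k$ is admissible for $\xi'$. By \eqref{eq:taylor} and H\"older's inequality, its cost is at most
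\[
V_T(\xi)+\Lambda_0(\xi'-\xi)+K\sum_{j\ge0}\big(1+\|z_T^\xi\|_{I_j}+\|k\|_{I_j}\big)^{p-2}\|k\|_{I_j}^2 .
\]
The sum is at most $K\|\xi'-\xi\|^2$ by \eqref{eq:S}. For the last assertion, use a basis that carries an optimal coupling of the two initial laws.
\end{proof}

The next lemma removes the time integral from the bound on the control.

\begin{lemma}\label{l:pointbound}
If $\|\xi\|\le R$, then $\|z_T(t)\|\le K$ for almost every $t\in[0,T]$.
\end{lemma}

\begin{proof}
Let $0\le t<s<T$ with $s-t\le1$, and put $\eta=X_T(t)$. On the basis shifted by $s$, consider the optimal pair with initial state $\eta$ and horizon $T-s$. Let $\Lambda^*$ be its costate at its initial time. We first show that
\begin{equation}\label{eq:mart}
\Lambda^*(M)=0\qquad\text{if }M\in L^p(\cF_s;\R^n)\text{ and }\E[M\,|\,\cF_t]=0 .
\end{equation}
By Lemma \ref{l:solv}(iii), this optimal pair and the gradient of $F$ along it are measurable with respect to $\mathcal H=\cF_t\vee\sigma(W^s)$. So is $\Xi_s$, and $\cS_sM=\Xi_sM$. Since $\E[M\,|\,\mathcal H]=\E[M\,|\,\cF_t]=0$, \eqref{eq:mart} follows.

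Let $z'=(X',u_0)$ solve the state equation on $[t,s]$ with $X'(t)=\eta$. Then $\|z'(r)\|\le K$ on $[t,s]$, and $\|X'(s)-\eta\|^2\le K(s-t)$. By \eqref{eq:mart}, $\Lambda^*$ annihilates the stochastic integrals in $X'(s)-\eta$ and in $X_T(s)-\eta$. Hence \eqref{eq:V} gives
\begin{align*}
V_{T-s}(X'(s))-V_{T-s}(\eta)&\le K(s-t),\\
V_{T-s}(X_T(s))-V_{T-s}(\eta)&\ge-K\int_t^s(1+\|z_T(r)\|)\,dr .
\end{align*}
The optimality of $z_T$ implies
\[
\int_t^sF(z_T)\,dr+V_{T-s}(X_T(s))\le\int_t^sF(z')\,dr+V_{T-s}(X'(s)).
\]
Therefore $\int_t^sF(z_T)\,dr\le K\int_t^s(1+\|z_T(r)\|)\,dr$. By coercivity, $\int_t^s\|z_T(r)\|^pdr\le K(s-t)$. Lebesgue's differentiation theorem completes the proof.
\end{proof}

We now prove the conditional estimate that handles superquadratic costs.

\begin{lemma}\label{l:conditional}
If $\|\xi\|\le R$ and $0\le a\le t_0\le T$, then almost surely
\[
\|z_T\|_{I_{t_0}|a}\le K\big(1+|X_T(a)|\big).
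\]
\end{lemma}

\begin{proof}
We freeze the mean field terms by setting
\[
g^0=\big(\bar A\E[X_T]+\bar B\E[u_T]+Bu_0+b,\ \bar C\E[X_T]+\bar D\E[u_T]+Du_0+\sigma\big)\one_{[a,T]} .
\]
This forcing is deterministic, and it is bounded by Lemma \ref{l:pointbound}. By \eqref{eq:Scond}, the process $z^0=(0,u_0)+\cS_a^0(X_T(a),g^0)$ satisfies
\begin{equation}\label{eq:z0}
\|z^0\|_{I_t|a}\le K(1+|X_T(a)|),\qquad t\ge a .
\end{equation}
Fix $\Gamma\in\cF_a$; no constant below depends on $\Gamma$. Put
\[
m_\Gamma=\E\big[\one_\Gamma(1+|X_T(a)|^p)\big],\qquad h=(Y,v)=\one_\Gamma(z^0-z_T)\quad\text{on }[a,T].
\]
Then $Y(a)=0$, $u_T+v\in\UU$, and $h$ solves the unforced reduced equation. Equivalently, $h$ solves \eqref{eq:forced} with
\[
g=-\big(\bar A\E[Y]+\bar B\E[v],\ \bar C\E[Y]+\bar D\E[v]\big).
\]
Since $h$ vanishes outside $\Gamma$,
\begin{equation}\label{eq:smallmean}
|g(t)|+|\E[Y(t)]|\le K\,\PP(\Gamma)^{1/p'}\|h(t)\| .
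\end{equation}
Let $\rho(t)=-\Lambda_t(Y(t))$. We check the hypotheses of Lemma \ref{l:weight}.

By Lemma \ref{l:pointbound}, \eqref{eq:as} applies to $z_T(t)$ for almost every $t$. Young's inequality then gives a constant $\beta>0$ such that
\[
-\pr{\nabla F(z_T)}{h}=\E\big[\one_\Gamma\langle\nabla F(z_T),z_T-z^0\rangle\big]\ge2\beta\|h\|^p-K\E\big[\one_\Gamma(1+|z^0|^p)\big].
\]
By \eqref{eq:S} and \eqref{eq:smallmean}, the last integral in \eqref{eq:local} has absolute value at most
\[
K\,\PP(\Gamma)^{1/p'}\sum_{0\le i\le t-s}\|h\|_{I_{s+i}\cap[s,t]}\le\beta\|h\|_{[s,t]}^p+K\,\PP(\Gamma)(1+t-s).
\]
Together with \eqref{eq:z0}, these bounds turn \eqref{eq:local} into \eqref{eq:w1}, with $G(t)=\beta\|h(t)\|^p$ and $\eps=Km_\Gamma$.

Next let $k=\cS_tY(t)$. We split the expectation that defines $\rho(t)$ over $\Gamma$ and $\Gamma^c$. By \eqref{eq:as}, \eqref{eq:z0} and \eqref{eq:S}, the part on $\Gamma$ is bounded by
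\[
K\sum_{j\ge0}\big\|\one_\Gamma(1+|z_T|)\big\|_{I_{t+j}}^{p-1}\|k\|_{I_{t+j}}\le K\|Y(t)\|\sum_{j\ge0}e^{-\gamma j}\big(m_\Gamma+\|h\|_{I_{t+j}}^p\big)^{1/p'}.
\]
On $\Gamma^c\in\cF_t$ we have $Y(t)=0$, so \eqref{eq:Scond} gives $\|\one_{\Gamma^c}k\|_{I_{t+j}}\le Ke^{-\gamma j}|\E[Y(t)]|$. By \eqref{eq:smallmean}, the part on $\Gamma^c$ is bounded by $K\PP(\Gamma)^{1/p'}\|h(t)\|$. Young's inequality now yields \eqref{eq:w2} with $q=Km_\Gamma$ and $\gamma_0=\gamma$.

Since $\rho(a)=\rho(T)=0$, Lemma \ref{l:weight} gives $\|h\|^p_{I_{t_0}}\le Km_\Gamma$. By \eqref{eq:z0}, $\|\one_\Gamma z_T\|^p_{I_{t_0}}\le Km_\Gamma$. This holds for every $\Gamma\in\cF_a$, which proves the lemma.
\end{proof}

\section{Comparison of finite-horizon optimal pairs}\label{s:comparison}

Throughout this section, $T\le T'$ and $\|\xi\|,\|\xi'\|\le R$. We compare the two optimal pairs
\[
z=(X,u)=z_T^\xi,\qquad z'=(X',u')=z_{T'}^{\xi'},
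\]
defined on the same basis. Their costates are denoted by $\Lambda$ and $\Lambda'$.

\subsection{Integral estimate}

\begin{proposition}\label{p:integral}
For every $t\in[0,T]$,
\[
\int_{I_t\cap[0,T]}\E[\Psi(z,z')]\,dr\le K\big(e^{-\lambda t}\|\xi-\xi'\|+e^{-\lambda(T-t)}\big).
\]
\end{proposition}

\begin{proof}
On $[0,T]$ put
\[
Y=X-X',\qquad G(t)=\cM(z(t),z'(t)),\qquad\rho(t)=\Lambda_t(Y(t))-\Lambda'_t(Y(t)).
\]
Apply \eqref{eq:local} to $z$ with $h=z'-z$, and to $z'$ with $h=z-z'$. The sum of the two inequalities is \eqref{eq:w1} with $\eps=0$.

To prove \eqref{eq:w2}, fix $t$ and let $k=\cS_tY(t)$. Then
\begin{equation}\label{eq:rho}
\rho(t)=\int_t^T\pr{\nabla F(z)-\nabla F(z')}{k}dr-\int_T^{T'}\pr{\nabla F(z')}{k}dr .
\end{equation}
By \eqref{eq:S} and \eqref{eq:bound}, the second integral is at most $Ke^{-\gamma(T-t)}$ in absolute value.

For the first integral, let $I=I_{t+j}\cap[0,T]$. We use in turn Lemma \ref{l:pointbound}, the conditional H\"older inequality, Lemma \ref{l:conditional} and \eqref{eq:Scond}:
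\begin{align*}
\int_IQ_{z(r)}(k(r))\,dr&\le K\E\big[(1+\|z\|_{I|t})^{p-2}\|k\|_{I|t}^2\big]+\|k\|_I^p\\
&\le Ke^{-2\gamma j}\Big(\E\big[(1+|X(t)|)^{p-2}\big(|Y(t)|^2+|\E[Y(t)]|^2\big)\big]+\|Y(t)\|^p\Big)\\
&\le Ke^{-2\gamma j}G(t).
\end{align*}
The last step uses $\|X(t)\|\le K$ and the lower bound in \eqref{eq:H1}. On $I$, apply \eqref{eq:cross} with $\vartheta=e^{-\gamma j/p}$, and note that $\vartheta^{1-p}e^{-2\gamma j}\le e^{-\gamma j}$. After summing over $j$, the first integral in \eqref{eq:rho} is bounded in absolute value by
\[
K\int_t^Te^{-\gamma(r-t)/p}G(r)\,dr+KG(t).
\]
Thus \eqref{eq:w2} holds with $\gamma_0=\gamma/p$ and $q(t)=Ke^{-\gamma(T-t)}$.

By Lemma \ref{l:bound}, $|\rho(0)|\le K\|\xi-\xi'\|$ and $|\rho(T)|\le K$. Moreover, $\int_0^T\theta q\,dr\le K\theta(T)$ for the weight $\theta$ of Lemma \ref{l:weight}. That lemma and the inequality $G\ge\alpha\E[\Psi(z,z')]$ give the result.
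\end{proof}

\subsection{Regularity in time and pointwise estimate}

Define $\cV(x,u)=\big(x,u,|x|^{(p-2)/2}x,|u|^{(p-2)/2}u\big)$. Then
\[
K^{-1}\Psi(z_1,z_2)\le|\cV(z_1)-\cV(z_2)|^2\le K\Psi(z_1,z_2),\qquad z_1,z_2\in\R^{n+m}.
\]
The upper bound follows from the mean value theorem. The lower bound follows from the standard inequality $\langle|x|^rx-|y|^ry,x-y\rangle\ge\frac12(|x|^r+|y|^r)|x-y|^2$, valid for $r\ge0$. We measure the distance between the two optimal pairs by
\[
\delta(t)=\|\cV(z(t))-\cV(z'(t))\|_2 .
\]

\begin{lemma}\label{l:time}
For $0\le a\le T-3$ and $0<\eps\le\frac12$,
\[
\int_{a+1}^{a+2}|\delta(t+\eps)-\delta(t)|^2dt\le K\eps^{p'} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: time change.} Let
\[
\chi(t)=t+\eps\min\{(t-a)^+,\,1,\,(a+3-t)^+\}.
\]
This increasing bijection of $[0,\infty)$ is the identity outside $J=[a,a+3]$, equals $t+\eps$ on $[a+1,a+2]$, and satisfies $|\dot\chi-1|\le\eps$. By L\'evy's theorem,
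\[
\wt W(t)=\int_0^t\dot\chi(r)^{-1/2}\,dW(\chi(r))
\]
is a Brownian motion for the filtration $\{\cF_{\chi(t)}\}$. We work on this new basis. The pair $\wt z=z\circ\chi$ solves
\begin{equation}\label{eq:changed}
d\wt X=\dot\chi\,(\cA\wt z+b)\,dt+\sqrt{\dot\chi}\,(\cC\wt z+\sigma)\,d\wt W,\qquad\wt X(0)=\xi .
\end{equation}
If $y$ is any $p$-integrable solution of \eqref{eq:changed} with control in $\UU$, then $y\circ\chi^{-1}$ is admissible on the original basis. So \eqref{eq:VI} gives
\begin{equation}\label{eq:VIchanged}
\int_0^T\dot\chi\,\pr{\nabla F(\wt z)}{y-\wt z}dt\ge0 .
\end{equation}
Let $\wh z$ be the optimal pair of Problem (MFC)$^T$ on the new basis, with initial state $\xi$. Put $\Delta=\wt z-\wh z$. We shall show that
\begin{equation}\label{eq:energy}
\mathcal E:=\int_0^T\E[\Psi(\wt z,\wh z)]\,dt\le K\eps^{p'} .
\end{equation}

\emph{Step 2: correctors.} We construct pairs $k$ and $\wt k$ such that $\wt z+k$ solves \eqref{eq:state} on the new basis and $\wh z+\wt k$ solves \eqref{eq:changed}. Both vanish on $[0,a]$. On $J$, they are $k=(Y,0)$ and $\wt k=(\wt Y,0)$, where $Y(a)=\wt Y(a)=0$ and
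\begin{align*}
dY&=\big\{\cA k-(\dot\chi-1)(\cA\wt z+b)\big\}dt+\big\{\cC k-(\sqrt{\dot\chi}-1)(\cC\wt z+\sigma)\big\}d\wt W,\\
d\wt Y&=\big\{\dot\chi\cA\wt k+(\dot\chi-1)(\cA\wh z+b)\big\}dt+\big\{\sqrt{\dot\chi}\,\cC\wt k+(\sqrt{\dot\chi}-1)(\cC\wh z+\sigma)\big\}d\wt W .
\end{align*}
After time $a+3$, put $k=\cS_{a+3}Y(a+3)$ and $\wt k=\cS_{a+3}\wt Y(a+3)$, using the operator of the new basis. The control components lie in $N$, so the constraint is respected.

On $J$, the sum $k+\wt k$ is a homogeneous pair with forcing
\[
\big((\dot\chi-1)\cA(\wt k-\Delta),\ (\sqrt{\dot\chi}-1)\cC(\wt k-\Delta)\big).
\]
Estimate \eqref{eq:sde} remains valid with the bounded factors $\dot\chi$ and $\sqrt{\dot\chi}$. Together with \eqref{eq:bound}, \eqref{eq:S} and the linearity of $\cS_{a+3}$, it gives, for all $j\ge0$,
\begin{equation}\label{eq:correctors}
\|\wt k\|_{I_{a+j}}\le K\eps e^{-\gamma j},\qquad\|k+\wt k\|_{I_{a+j}}\le K\eps\big(\eps+\|\Delta\|_{[0,T]}\big)e^{-\gamma j}.
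\end{equation}

\emph{Step 3: proof of \eqref{eq:energy}.} Apply \eqref{eq:VI} to $\wh z$ with $h=\Delta+k$, and apply \eqref{eq:VIchanged} with $y=\wh z+\wt k$. Adding the two inequalities and rearranging, we find
\begin{align*}
\int_0^T\cM(\wt z,\wh z)\,dt\le{}&\int_0^T\pr{\nabla F(\wh z)}{k+\wt k}dt+\int_0^T\pr{\nabla F(\wt z)-\nabla F(\wh z)}{\wt k}dt\\
&+\int_J(\dot\chi-1)\pr{\nabla F(\wt z)}{\wt k-\Delta}dt .
\end{align*}
By Lemma \ref{l:pointbound}, \eqref{eq:lip} and \eqref{eq:correctors}, each of the three terms is at most $K\eps(\eps+\|\Delta\|_{[0,T]})$. Since $\|\Delta\|_{[0,T]}^p\le K\mathcal E$, we obtain $\mathcal E\le K\eps^2+K\eps\mathcal E^{1/p}$. Young's inequality and $p'\le2$ give \eqref{eq:energy}.

\emph{Step 4: conclusion.} Define $\wt z'$ and $\wh z'$ in the same way from $(\xi',T')$. They also satisfy \eqref{eq:energy}. Both $W$ and $\wt W$ are independent of $\cF_0$, so $(\xi,\xi',\wt W)$ and $(\xi,\xi',W)$ have the same law. By Lemma \ref{l:solv}(iii), $\delta(t)=\|\cV(\wh z(t))-\cV(\wh z'(t))\|_2$ for almost every $t$. By definition, $\delta(\chi(t))=\|\cV(\wt z(t))-\cV(\wt z'(t))\|_2$. Hence
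\[
|\delta(\chi(t))-\delta(t)|\le\|\cV(\wt z(t))-\cV(\wh z(t))\|_2+\|\cV(\wt z'(t))-\cV(\wh z'(t))\|_2 .
\]
Square this inequality, integrate over $[a+1,a+2]$, and use \eqref{eq:energy}.
\end{proof}

The exponent $p'$ in Lemma \ref{l:time} exceeds $1$ for every finite $p$. This is enough for a pointwise bound.

\begin{proposition}\label{p:pointwise}
For almost every $t\in[0,T]$,
\begin{equation}\label{eq:pointwise}
\E\big[|z(t)-z'(t)|^2+|z(t)-z'(t)|^p\big]\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big).
\end{equation}
The rate $\lambda$ can be chosen independently of $R$.
\end{proposition}

\begin{proof}
The left side is at most $K\delta(t)^2$. It is bounded by Lemma \ref{l:pointbound}, so we need only consider Lebesgue points $t\in[1,T-2]$ of $\delta$. Put $\delta_\eps=\eps^{-1}\int_t^{t+\eps}\delta\,dr$. Lemma \ref{l:time} with $a=t-1$ gives, for $\eps\le\frac12$,
\[
|\delta_{2\eps}-\delta_\eps|=\frac1{2\eps}\Big|\int_t^{t+\eps}\big(\delta(r+\eps)-\delta(r)\big)dr\Big|\le K\eps^{(p'-1)/2}.
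\]
Summing over dyadic scales, we get $|\delta(t)-\delta_\eps|\le K\eps^{(p'-1)/2}$ for all $\eps\le1$.

Let $\vartheta=\frac12(e^{-\lambda t}+e^{-\lambda(T-t)})\le1$, with $\lambda$ from Proposition \ref{p:integral}. That proposition gives $\delta_\eps^2\le K\vartheta/\eps$. With the choice $\eps=\vartheta^{1/p'}$,
\[
\delta(t)^2\le K\big(\vartheta/\eps+\eps^{p'-1}\big)\le K\vartheta^{1/p}.
\]
This proves \eqref{eq:pointwise}, with $\lambda/p$ in place of $\lambda$.

Finally, by \eqref{eq:bound} there are a radius $R_0$ independent of $R$ and a time $t_R$ such that $\|X(t_R)\|,\|X'(t_R)\|\le R_0$ whenever $T>t_R$. By Lemma \ref{l:solv}(ii), the estimate just proved applies after $t_R$ with the rate that belongs to $R_0$. For $t\le t_R$, use Lemma \ref{l:pointbound} and enlarge $K$.
\end{proof}

\section{Ergodic control problem}\label{s:ergodic}

\subsection{The limiting pair and its law}

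\begin{lemma}\label{l:limit}
Let \Ha{} and \Hb{} hold, and let $\|\xi\|\le R$. There is an admissible pair $\bar z^\xi=(\bar X^\xi,\bar u^\xi)$ on $[0,\infty)$, with initial state $\xi$, such that
\begin{equation}\label{eq:limit}
\|z_T^\xi-\bar z^\xi\|_{I_t\cap[0,T]}\le Ke^{-\lambda(T-t)},\qquad0\le t\le T.
\end{equation}
Moreover, there is $\mu_\infty\in\cP_p(\R^{n+m})$, independent of $\xi$, such that for almost every $t\ge0$,
\begin{equation}\label{eq:law}
\|\bar z^\xi(t)\|\le K,\qquad\cW_p\big(\cL(\bar z^\xi(t)),\mu_\infty\big)\le Ke^{-\lambda t}.
\end{equation}
\end{lemma}

\begin{proof}
Proposition \ref{p:integral} with $\xi'=\xi$ shows that $z_T^\xi$ is Cauchy in $L^p$ on bounded intervals as $T\to\infty$, and that its limit satisfies \eqref{eq:limit}. The limit is admissible, by \eqref{eq:sde} and because $\UU$ is closed. Along a subsequence, $z_T^\xi(t)\to\bar z^\xi(t)$ in $L^p(\Omega)$ for almost every $t$. So the first bound in \eqref{eq:law} follows from Lemma \ref{l:pointbound}.

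Write $\mu_t^\xi=\cL(\bar z^\xi(t))$ and fix $s\ge0$. On the basis shifted by $s$, apply Proposition \ref{p:pointwise} to $z^\xi_{s+T}(s+\cdot)$ and to the optimal pair with initial state $0$ and horizon $T$. By \eqref{eq:bound}, the constants do not depend on $s$. Using Lemma \ref{l:solv}(iii) and letting $T\to\infty$ along a subsequence, we obtain
\begin{equation}\label{eq:shift}
\cW_p(\mu^\xi_{s+t},\mu^0_t)\le Ke^{-\lambda t}\qquad\text{for almost every }t .
\end{equation}

Take $\xi=0$. By Fubini's theorem, there is a set $\mathcal T\subset[0,\infty)$ of full measure such that, for each $t\in\mathcal T$, $\cW_p(\mu_r^0,\mu_t^0)\le Ke^{-\lambda t}$ for almost every $r>t$. For $t,t'\in\mathcal T$, a common choice of $r$ gives $\cW_p(\mu_t^0,\mu_{t'}^0)\le K(e^{-\lambda t}+e^{-\lambda t'})$. Completeness of $\cP_p(\R^{n+m})$ yields $\mu_\infty$ and proves \eqref{eq:law} for $\xi=0$. The general case follows from \eqref{eq:shift} with $s=0$.
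\end{proof}

\subsection{Verification theorem for the ergodic control problem}

\begin{theorem}\label{t:EC}
Let \Ha{} and \Hb{} hold, and let $\xi\in L^p(\cF_0;\R^n)$. Then $\bar z=\bar z^\xi$ is the unique optimal pair of Problem {\rm(EC)}, and
\begin{equation}\label{eq:cU}
c=F(\mu_\infty),\qquad U(\xi)=\int_0^\infty\big(F(\bar z(t))-c\big)\,dt .
\end{equation}
More precisely, every admissible pair $z=(X,u)$ on $[0,\infty)$ with initial state $\xi$ satisfies
\begin{equation}\label{eq:overtake}
\liminf_{t\to\infty}\big(J_t(\xi;u)-J_t(\xi;\bar u)\big)\ge\alpha_0\|z-\bar z\|_{[0,\infty)}^p\in[0,\infty].
\end{equation}
\end{theorem}

\begin{proof}
Let $1\le t\le T$. Use \eqref{eq:taylor}, then \eqref{eq:local} on $[0,t]$ with $h=z-z_T$, and then Lemma \ref{l:bound}(ii). This gives
\[
J_t(\xi;u)-J_t(\xi;u_T)\ge\alpha_0\|z-z_T\|_{[0,t]}^p-K\|X(t)-X_T(t)\| .
\]
Letting $T\to\infty$ and applying \eqref{eq:sde2}, we get
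\[
J_t(\xi;u)-J_t(\xi;\bar u)\ge\alpha_0\|z-\bar z\|_{[0,t]}^p-K\|z-\bar z\|_{[t-1,t]} .
\]
If $\|z-\bar z\|_{[0,\infty)}$ is finite, the last term tends to zero as $t\to\infty$. If it is infinite, the right side tends to infinity because $p>1$. This proves \eqref{eq:overtake}.

By \eqref{eq:law}, $|F(\bar z(t))-F(\mu_\infty)|\le Ke^{-\lambda t}$ for almost every $t$. Hence $J_t(\xi;\bar u)-tF(\mu_\infty)$ has a finite limit. By \eqref{eq:overtake}, $\bar u$ attains both infima in \eqref{eq:EC}, and no other control attains the second one. The formulas \eqref{eq:cU} follow.
\end{proof}

\section{Convergence and turnpike properties}\label{s:turnpike}

\subsection{Turnpike properties of the optimal pair}

The following theorem is our main result.

\begin{theorem}\label{t:turnpike}
Let $p\ge2$, and let \Ha{} and \Hb{} hold. There is $\lambda>0$, and for each $R>0$ there is $K>0$, with the following property. Let $T>0$ and $\|\xi\|,\|\bar\xi\|\le R$. Let $(X_T,u_T)$ be optimal for Problem {\rm(MFC)}$^T$ with initial state $\xi$, and let $(\bar X,\bar u)$ be optimal for Problem {\rm(EC)} with initial state $\bar\xi$. Then
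\begin{equation}\label{eq:turnpike}
\E\big[|X_T(t)-\bar X(t)|^p+|u_T(t)-\bar u(t)|^p\big]\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big)
\end{equation}
for almost every $t\in[0,T]$. The same holds with exponent $2$ in place of $p$. The bounds for the state hold for every $t\in[0,T]$.
\end{theorem}

\begin{proof}
By Theorem \ref{t:EC}, $(\bar X,\bar u)=\bar z^{\bar\xi}$. Apply Proposition \ref{p:pointwise} with $\xi'=\bar\xi$. Let $T'\to\infty$ along a sequence for which $z_{T'}^{\bar\xi}(t)\to\bar z^{\bar\xi}(t)$ in $L^p(\Omega)$ for almost every $t$. This gives both estimates almost everywhere. The states are continuous in $t$ with values in $L^p(\Omega)$, so their bounds extend to every $t$.
\end{proof}

We next show that \Hb{} cannot be weakened when the controls range over a linear space. For $p=2$, the splitting of mean field stabilizability into two conditions, and the role of random initial states in this splitting, are studied in \cite{SYZ}.

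\begin{theorem}\label{t:necessity}
Let \Ha{} hold and let $\UU$ be a linear subspace, for instance $\R^m$. Suppose that there is an $\cF_0$-measurable $\varsigma$ with $\PP(\varsigma=1)=\PP(\varsigma=-1)=\frac12$. Then the following are equivalent.

{\rm(i)} Hypothesis \Hb{} holds.

{\rm(ii)} There is a process $(\bar X,\bar u)$ such that, for each $\xi\in L^p(\cF_0;\R^n)$, \eqref{eq:turnpike} holds for almost every $t\in[0,T]$, with $K,\lambda>0$ independent of $T$.

{\rm(iii)} For each bounded $\xi$, $\|X_T^\xi(T/2)-X_T^0(T/2)\|\to0$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Theorem \ref{t:turnpike} shows that (i) implies (ii). The triangle inequality and the continuity of $t\mapsto\|X_T^\xi(t)-X_T^0(t)\|$ show that (ii) implies (iii). Assume (iii). Note that $h=(Y,v)=z_T^\xi-z_T^0$ is a homogeneous pair with $Y(0)=\xi$ and $v\in\UU=N$.

Suppose that \Hb(a) fails. By the Hautus criterion, there are $y\in\mathbb C^n\setminus\{0\}$ and $\omega\in\mathbb C$ with $\operatorname{Re}\omega\ge0$ such that $y^*\wh A=\omega y^*$ and $y^*\wh B$ vanishes on $N$. Take $\xi=x\in\R^n$ with $y^*x\ne0$. Then $y^*\E[Y(T/2)]=e^{\omega T/2}y^*x$ does not tend to zero, which contradicts (iii).

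For \Hb(b), take $\xi=\varsigma x$ with $x\in\R^n$. Let $\{\cF^W_t\}$ be the augmented filtration of $W$, and put
\[
(Y^\circ(t),v^\circ(t))=\E\big[\varsigma h(t)\,\big|\,\cF_t^W\big].
\]
Since $\E[\varsigma\,|\,\cF_t^W]=0$, this operation removes the mean field terms. So $(Y^\circ,v^\circ)$ solves the unforced reduced equation, with $Y^\circ(0)=x$ and $v^\circ\in N$. By Jensen's inequality and (iii), $\|Y^\circ(T/2)\|\to0$.

Apply this to the coordinate vectors, with $T=2\ell$ for a large integer $\ell$. We obtain a matrix solution $(\Phi,\Theta)$ that satisfies \eqref{eq:block}. Step 1 in the proof of Lemma \ref{l:S} then constructs $\cS_0^0$, and the pair $\cS_0^0(x,0)$ has the properties required in \Hb(b).
\end{proof}

\subsection{Convergence of the value function}

In the LQ case, \cite[Lemma 4.4]{BJ} shows that $V_T(x)/T\to c$. The next theorem gives the full expansion.

\begin{theorem}\label{t:value}
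Let \Ha{} and \Hb{} hold. There is $\kappa\in\R$, and for each $R>0$ there are $K,\lambda>0$, such that
\[
|V_T(\xi)-cT-U(\xi)-\kappa|\le Ke^{-\lambda T},\qquad T>0,\quad\|\xi\|\le R .
\]
\end{theorem}

\begin{proof}
Let $\nu_\infty$ be the first marginal of $\mu_\infty$. Regard $V_r$ as a function of the initial law, and put $\kappa(r)=V_r(\nu_\infty)-cr$. By Lemma \ref{l:solv}, for $0\le s<T$,
\[
V_T(\xi)=\int_0^sF(z_T)\,dt+V_{T-s}(X_T(s)).
\]
By Lemma \ref{l:pointbound}, \eqref{eq:limit}, \eqref{eq:law} and \eqref{eq:cU}, the integral differs from $cs+U(\xi)$ by at most $K(e^{-\lambda s}+e^{-\lambda(T-s)})$. The same bound holds for $\cW_p(\cL(X_T(s)),\nu_\infty)$, by Theorem \ref{t:turnpike}, \eqref{eq:law} and the continuity of the state. Lemma \ref{l:bound}(ii) therefore gives
\begin{equation}\label{eq:split}
|V_T(\xi)-cT-U(\xi)-\kappa(T-s)|\le K\big(e^{-\lambda s}+e^{-\lambda(T-s)}\big).
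\end{equation}
For $0<r\le r'$, apply \eqref{eq:split} with $s=T-r$ and with $s=T-r'$, and let $T\to\infty$. We find $|\kappa(r)-\kappa(r')|\le2Ke^{-\lambda r}$. Thus $\kappa(r)$ converges exponentially fast to a limit $\kappa$. Taking $s=T/2$ in \eqref{eq:split} finishes the proof.
\end{proof}

\section{Examples}\label{s:examples}

\begin{example}[Quadratic costs]\label{ex:LQ}
The cost in \cite{BJ} can be written as
\[
F(\zeta)=\E\big\langle\mathbf G(\zeta-\E[\zeta]),\zeta-\E[\zeta]\big\rangle+\big\langle\wh{\mathbf G}\,\E[\zeta],\E[\zeta]\big\rangle+2\big\langle\mathbf g,\E[\zeta]\big\rangle .
\]
By the Schur complement criterion, hypothesis (H1) of that paper says that $\mathbf G$ and $\wh{\mathbf G}$ are positive definite, which gives (H1)$_2$. Its hypothesis (H2) gives (H2)$_2$ with $\UU=\R^m$. The finite-horizon feedback coefficients converge to the ergodic ones \cite[Lemma 4.1]{BJ}, so our limit $\bar z$ is the ergodic pair of \cite{BJ}. Both optimal controls are continuous in $t$ with values in $L^2(\Omega)$. Hence Theorem \ref{t:turnpike} yields \eqref{eq:BJ} for every $t$.
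\end{example}

\begin{example}[Non-quadratic interactions]
For any $p\ge2$, let
\[
F(\mu)=\int\big(|x|^2+|x|^p+|u|^2+|u|^p\big)\,\mu(dx,du)+\iint H(z_1,z_2)\,\mu(dz_1)\mu(dz_2),
\]
where $H$ is convex and $C^2$, with $|\nabla^2H(z_1,z_2)|\le L_1(1+|z_1|+|z_2|)^{p-2}$ for some $L_1$. The first term satisfies \eqref{eq:H1}. Let $(\wt\zeta,\wt\zeta')$ be an independent copy of $(\zeta,\zeta')$. The contribution of the second term to $\cM(\zeta,\zeta')$ is nonnegative and at most
\[
K\E\big[(1+|\zeta|+|\zeta'|+|\wt\zeta|+|\wt\zeta'|)^{p-2}\big(|\zeta-\zeta'|^2+|\wt\zeta-\wt\zeta'|^2\big)\big].
\]
By independence, this has an upper bound of the form in \eqref{eq:H1}. So \Ha{} holds, however large $L_1$ is. For $p=4$ one may take $H=a_1|x_1-x_2|^4+a_2|u_1-u_2|^4$ with any $a_1,a_2\ge0$.

If $C=D=0$ and $\UU=\R^m$, then \Hb{} holds for every $p$ as soon as the pairs $(A,B)$ and $(\wh A,\wh B)$ are stabilizable. If $C=0$ and both $A$ and $\wh A$ are Hurwitz, it holds for every $p$, every $D$ and every closed convex $\UU\neq\varnothing$.
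\end{example}

\begin{example}[A threshold in the growth exponent]\label{ex:threshold}
Let $n=m=d=1$ and $\UU=\R$, and consider
\[
dX=(AX+u+b)\,dt+(u+\sigma)\,dW .
\]
Condition \Hb(a) holds. For a homogeneous pair $(Y,v)$, It\^o's formula gives
\[
\frac d{dt}\E|Y|^p=p\,\E\Big[|Y|^{p-2}\Big(AY^2+Yv+\frac{p-1}2v^2\Big)\Big]\ge p\Big(A-\frac1{2(p-1)}\Big)\E|Y|^p,
\]
with equality for $v=-Y/(p-1)$. Hence \Hb{} holds if and only if $A<\frac1{2(p-1)}$.

Take $A=\frac14$, so that the system is mean-square stabilizable, and let $\cF_0$ be as in Theorem \ref{t:necessity}. If $2\le p<3$, every cost satisfying \Ha{} has the turnpike property (ii) of that theorem. If $p\ge3$, no cost satisfying \Ha{} has it.
\end{example}

\end{document}
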